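# On the Smoothness of the Lock-in Probability of Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

We ask how the probability that a stochastic approximation converges to a given stable equilibrium depends on the starting point, when the noise is nondegenerate but may take only finitely many values. For stepsizes of order $n^{-\alpha}$, $0<\alpha\le1$, we show that infinite differentiability is guaranteed exactly when $\alpha>1/2$ if the coefficients are analytic, and exactly when $\alpha=1$ if they are only smooth. Neither hyperbolicity nor regularity of the boundary of the domain of attraction is assumed.

## 1. Introduction

Consider the recursion in $\mathbb R^d$

$$X(n+1)=X(n)+a(n)f(X(n),\xi(n+1)),\qquad n\ge0, \tag{1.1}$$

where, given the past, $\xi(n+1)$ has law $p(X(n),u)\,\nu(du)$ on a probability space $(U,\nu)$. The case $p\equiv1$ is that of i.i.d. data. The stepsizes are positive, and $t(n)=\sum_{k<n}a(k)\to\infty$. Let $h(x)$ and $\Sigma(x)$ be the mean and covariance matrix of $f(x,\cdot)$ under $p(x,\cdot)\nu$. The iterates follow the flow $\Phi_t$ of

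$$\dot x(t)=h(x(t)). \tag{1.2}$$

Fix an asymptotically stable equilibrium $x^*$ of (1.2), with domain of attraction $O$. Its *lock-in probability* is

$$q_n(x)=P\big(X(k)\to x^*\mid X(n)=x\big).$$

Depending on the application, this is the chance that a training algorithm selects a particular local minimum, or that a market settles on a particular technology [1].

Positivity of this probability is studied in [9] and [2, Section 7]. Borkar [4] proved that $1-q_n$ is exponentially small in $1/\sum_{k\ge n}a(k)^2$ on compact subsets of $O$. Later work treats unbounded noise [12], gives finer concentration bounds [17], and allows set-valued dynamics [18]. These estimates concern the region where the outcome is all but decided. They do not describe how $q_n$ passes from $0$ to $1$. Can a small change of the initial state change the odds abruptly?

For discrete noise, as in urns and in sampling from a finite data set, one might expect that it can. The law of $X(n)$ is then atomic for every $n$, so no finite number of steps turns an indicator into a continuous function. The deterministic analogue of $q_n$ is the indicator of $O$, whose boundary may be fractal [7]. For time-homogeneous random iteration, the probability of approaching an attractor can be a singular function, as in Sumi's 'devil's coliseums' [16]. Even for $f(x,u)=x+u$ with fair signs $u$ and a constant stepsize $a$, the probability of tending to $+\infty$ is the distribution function of a Bernoulli convolution, which is singular if $1+a\in(1,2)$ is a Pisot number [5].

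With decreasing stepsizes, the same linear example gives a series of independent terms. Its characteristic function is an explicit product, from which smoothness can sometimes be read off [11, 15]. We know of no earlier result on differentiability of $q_n$ for general nonlinear recursions with discrete noise.

We prove the following, under assumptions (A1)–(A3) below. Here $a(n)\asymp n^{-\alpha}$ means that $(n+1)^\alpha a(n)$ lies between two positive constants.

| $a(n)\asymp n^{-\alpha}$ | $f,p$ analytic | $f,p$ of class $C^\infty$ |
|---|---|---|
| $0<\alpha\le1/2$ | $q_0$ need not be $C^\infty$ | $q_0$ need not be $C^2$ |
| $1/2<\alpha<1$ | every $q_n$ is $C^\infty$ | $q_0$ need not be $C^2$ |
| $\alpha=1$ | every $q_n$ is $C^\infty$ | every $q_n$ is $C^\infty$ |

Thus, for analytic coefficients, smoothness is guaranteed precisely in the square-summable range. The threshold comes from a competition. Noise near time $N$ damps oscillations of wavelength $a(N)$ by a factor $e^{-c/a(N)}$, while the dynamics up to time $N$ magnify each derivative by at most $e^{Ct(N)}$. Damping prevails if $a(N)t(N)\to0$.

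Section 2 proves the damping estimate. Section 3 combines it with the argument of [4] to obtain smoothness, and Section 4 gives the counterexamples. Both of the motivating examples of [4] fall within our setting.

**Example 1: Stochastic gradient method.** Let $f(x,u)=-\nabla L_u(x)$, with $u$ uniform on a finite set and each $L_u$ analytic. Suppose that every $\nabla L_u$ points strictly outwards on the boundary of a ball. Suppose also that, at points of the ball attracted to no stable equilibrium, these gradients do not lie in one affine hyperplane. For $a(n)=c(n+1)^{-\alpha}$ with $1/2<\alpha\le1$ and $c$ small, the probability of converging to a given asymptotically stable minimum is $C^\infty$ in the ball.

**Example 2: Nonlinear urn.** An urn has mass $n_0$, of which a fraction $x\in[0,1]$ is red. At each step a unit mass is added, which is red with probability $\psi(X(n))$. Here $a(n)=1/(n+n_0+1)$ and $f(x,u)=u-x$, $u\in\{0,1\}$. For every $C^\infty$ function $\psi:[0,1]\to(0,1)$, each lock-in probability is $C^\infty$ in $x\in(0,1)$.

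## 2. Damping of high frequencies

We use the maximum norm $|\cdot|$ on $\mathbb C^d$ and write $D(x,\rho)=\{z\in\mathbb C^d:|z-x|<\rho\}$. For a multi-index, $|\beta|$ is its order. The supremum norm on $\mathbb R^d$ is $\|\cdot\|$. Positive constants $c,C$ may change from line to line. We assume the following.

**(A1)** The functions $f(\cdot,u)$ and $p(\cdot,u)$ are $C^\infty$. They and each of their derivatives are bounded on $\mathbb R^d\times U$, and $\inf p>0$.

**(A2)** There is a compact set $\Lambda$ such that $x+a(n)f(x,u)\in\Lambda$ for all $x\in\Lambda$ and all $n,u$, and $\Phi_t(\Lambda)\subset\operatorname{int}\Lambda$ for $t>0$.

**(A3)** The matrix $\Sigma(x)$ is positive definite on the compact set $\Gamma$ of points of $\Lambda$ that lie in the domain of attraction of no asymptotically stable equilibrium.

By (A2), the global bounds in (A1) can be arranged by modifying $f,p$ away from $\Lambda$. We call the coefficients *analytic* if each point of $\Gamma$ has a complex neighbourhood to which all $f(\cdot,u),p(\cdot,u)$ extend holomorphically, with a bound independent of $u$.

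We require that $a(n)\to0$ and that, for some $A\ge2$,

$$a(k)\le A\,a(n)\quad\text{whenever }|t(k)-t(n)|\le1. \tag{2.1}$$

This holds if $a(n)\asymp n^{-\alpha}$ with $0<\alpha\le1$. In Sections 2 and 3 we are in one of two cases:

**(a)** the coefficients are analytic and $a(n)t(n)\to0$;

**(b)** $a(n)\asymp 1/n$.

Write $P_{n,N}v(x)=E[v(X(N))\mid X(n)=x]$. Given $\tau\in(0,1/2]$, take $N_0$ with $a(k)\le\tau$ for $k\ge N_0$, and put

$$N_{j+1}=\min\{k:t(k)\ge t(N_j)+\tau\},\qquad a_j=a(N_j),\qquad Q_j=P_{N_j,N_{j+1}}.$$

The $j$th block has duration between $\tau$ and $2\tau$. Its number of steps $m_j$ lies between $\tau/(Aa_j)$ and $2A\tau/a_j$. By (2.1), both $1/a_j$ and $N_j$ are $O(A^j)$.

Call a sequence *negligible* if it is $O(e^{-Kj})$ for every $K$. The symbol $\eta_j$ denotes a negligible sequence, which may change from line to line. Note that $\sum_{i\ge j}C^i\eta_i$ is again negligible.

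Given $\rho>0$, let $\rho_j=\rho$ in case (a), and $\rho_j=\min(\rho,\sqrt{a_j})$ in case (b). In case (a), $ja_j\to0$. In case (b), $a_j=O(e^{-cj})$, so a sequence that is $O(a_j^K)$ for all $K$ is negligible. In both cases, $e^{-c\rho_j/a_j}$ is negligible for every $c>0$.

The *spectrum* of a bounded function is the support of its distributional Fourier transform. Let $\mathcal B(\sigma)$ consist of the bounded continuous functions with spectrum in $\{|\omega|\le\sigma\}$. Each $v\in\mathcal B(\sigma)$ extends to an entire function and satisfies Bernstein's inequalities [14]:

$$\|\partial^\beta v\|\le\sigma^{|\beta|}\|v\|,\qquad |v(z)|\le\|v\|e^{d\sigma|\operatorname{Im}z|}. \tag{2.2}$$

Fix a real Schwartz function $\kappa$ whose Fourier transform is $1$ for $|\omega|\le2$ and $0$ for $|\omega|\ge3$. Let $\kappa_0=\int|\kappa|\ge1$. For $\sigma\rho\ge3$ and $\ell=\lfloor\sigma\rho/e\rfloor$, let $S_{\sigma,\rho}$ be convolution with

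$$\kappa_{\sigma,\rho}(y)=\sigma^d\kappa(\sigma y)\prod_{i=1}^d\left(\frac{\sin(\sigma y_i/\ell)}{\sigma y_i/\ell}\right)^{\ell}.$$

The product is the characteristic function of a probability measure on $\{|\omega|\le\sigma\}$. Hence the Fourier multiplier of $S_{\sigma,\rho}$ is $1$ for $|\omega|\le\sigma$ and $0$ for $|\omega|\ge4\sigma$, and $\|S_{\sigma,\rho}w\|\le\kappa_0\|w\|$. This is the classical construction of cutoffs by repeated convolution [10, Chapter 1].

Given $\epsilon>0$, put $\sigma_j=\epsilon/a_j$ and $S_j=S_{\sigma_j,\rho_j}$. Although the dynamics can raise frequencies, a block creates almost nothing above this cutoff.

**Theorem 2.1.** *There exist $\epsilon,r,\tau>0$ such that, for each $\rho\in(0,r]$, some negligible sequence $\eta_j$ and all large $j$,*

$$|Q_jv(x)-S_jQ_jv(x)|\le\eta_j\|v\|\qquad\text{if } v\in\mathcal B(4\sigma_{j+1})\text{ and }\operatorname{dist}(x,\Gamma)<r.$$

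The proof uses three lemmas.

**Lemma 2.2.** *Let $\|w\|\le M$, and let $W$ be holomorphic on $D(x,\rho)$ with $|W|\le M$. If $|w-W|\le\eta$ at the real points of $D(x,\rho)$, then*

$$|w(x)-S_{\sigma,\rho}w(x)|\le(1+\kappa_0)\eta+CMe^{-\sigma\rho/3}.$$

**Proof.** At a cost of $(1+\kappa_0)\eta$, we may suppose that $w=W$ at those points. Let $T$ be the Taylor polynomial of $W(x+\cdot)$ of degree $\ell-1$. Its homogeneous part of degree $k$ is bounded by $M(|y|/\rho)^k$. Therefore

$$|w(x+y)-T(y)|\le(\ell+1)M(|y|/\rho)^\ell,\qquad y\in\mathbb R^d,$$

by the Schwarz lemma if $|y|<\rho$ and directly otherwise. The operator $S_{\sigma,\rho}$ fixes polynomials. Using the sine factor belonging to the largest coordinate of $y$, we get

$$\int(|y|/\rho)^\ell\,|\kappa_{\sigma,\rho}(y)|\,dy\le\kappa_0\left(\frac{\ell}{\sigma\rho}\right)^\ell\le\kappa_0e^{-\ell}.$$

Finally, $(\ell+1)e^{-\ell}\le Ce^{-\sigma\rho/3}$. □

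We can treat cases (a) and (b) together as follows. There are $r\in(0,1]$ and $B\ge\max(1,\sup|f|)$ such that, for each $\rho\le r$, all large $j$ and each $x_0\in\Gamma$, there are functions $\tilde f(\cdot,u),\tilde p(\cdot,u)$ on

$$\mathcal T=\{z:|\operatorname{Re}z-x_0|<4r,\ |\operatorname{Im}z|<2\rho_j\}$$

with these properties:

- They are holomorphic, bounded by $B$ and $B$-Lipschitz.
- At real points they are real, $\tilde p\ge1/B$, $\int\tilde p\,d\nu=1$, and the covariance of $\tilde f$ under $\tilde p\nu$ has all eigenvalues at least $1/B$.
- At real points, $|\tilde f-f|+|\tilde p-p|\le\eta_j$.

In case (a), take $f,p$ themselves, with $r$ small. In case (b), convolve $f,p$ with $\rho_j^{-d}\kappa(\cdot/\rho_j)$. The moments of $\kappa$ of positive order vanish, so the error is $O(\rho_j^K)$ for every $K$. The convolutions and their first derivatives are uniformly bounded members of $\mathcal B(3/\rho_j)$, so (2.2) bounds them on $\mathcal T$. In both cases the covariance bound follows from (A3), for small $r$.

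For real $y\in\mathcal T$, let $\phi_y$ be the characteristic function of $\tilde f(y,\cdot)$ under $\tilde p(y,\cdot)\nu$. Symmetrization and the inequality $\cos s\le1-s^2/4$ for $|s|\le1$ give

$$|\phi_y(\theta)|^2\le1-\frac{|\theta|^2}{2B}\qquad\text{for }|\theta|\le\theta_0:=\frac1{2dB}. \tag{2.3}$$

Now fix

$$\epsilon=\frac{\theta_0}{8A^2},\qquad\delta=\frac1{96d},\qquad\tau=\min\left(\frac r{2B},\frac\epsilon{48AB}\right).$$

Let $|x-x_0|<r$ with $x_0\in\Gamma$, and let $\tilde Q_j$ be the block operator formed with $\tilde f,\tilde p$.

**Lemma 2.3.** *If $v\in\mathcal B(4\delta\sigma_j)$, then $\tilde Q_jv$ extends holomorphically to $D(x,\rho_j)$, where it is bounded by $\|v\|e^{\sigma_j\rho_j/6}$.*

**Proof.** Run the recursion with $\tilde f$ from $z_0\in D(x,\rho_j)$, using noise values $u_1,\dots,u_{m_j}$. The path $z_i$ moves by at most $2B\tau\le r$. Its imaginary part grows by a factor at most $e^{2B\tau}<2$. It therefore stays in $\mathcal T$, and

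$$\tilde Q_jv(z_0)=\int v(z_{m_j})\prod_i\tilde p(z_{i-1},u_i)\,\nu(du_i)$$

is holomorphic. Since $\int|\tilde p(z,u)|\,\nu(du)\le1+2B\rho_j$ on $\mathcal T$, (2.2) bounds this by $\|v\|\exp(8d\delta\sigma_j\rho_j+2Bm_j\rho_j)$. Each term in the exponent is at most $\sigma_j\rho_j/12$. □

The next lemma is where the noise acts. We expand around a random walk with frozen coefficients and draw cancellation from the noise variables that a given term does not involve. This device is familiar from Edgeworth expansions [3, 6]. We sum the entire expansion in order to obtain an exponential bound.

**Lemma 2.4.** *If $v\in\mathcal B(4A\sigma_j)$ has spectrum in $\{|\omega|\ge\delta\sigma_j\}$, then $|\tilde Q_jv|\le Ce^{-c\rho_j/a_j}\|v\|$ at the real points of $D(x,\rho_j)$.*

**Proof.** Let $m=\lfloor s\rho_j/a_j\rfloor$, where $0<s\le\tau/A$ will be chosen small. Then $m\le m_j$. Until $s$ is fixed, constants do not depend on it. By the Markov property, it suffices to bound the operator formed by the last $m$ steps of the block, at real points $y$ with $|y-x_0|<3r$. Denote these stepsizes by $\gamma_1,\dots,\gamma_m$.

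Under $E$, let $u_1,\dots,u_m$ be independent with law $\tilde p(y,\cdot)\nu$. Put $Y_0=0$ and

$$Y_i=Y_{i-1}+\gamma_i\tilde f(y+Y_{i-1},u_i),\qquad V=\sum_{i=1}^m\gamma_i\tilde f(y,u_i),$$

$$\Delta=Y_m-V,\qquad L=\prod_{i=1}^m\frac{\tilde p(y+Y_{i-1},u_i)}{\tilde p(y,u_i)}.$$

The quantity to be bounded is

$$E[L\,v(y+V+\Delta)]=\sum_\beta\frac1{\beta!}E\big[L\Delta^\beta\,\partial^\beta v(y+V)\big]. \tag{2.4}$$

For a bounded measurable function $G$ on $U^m$, define

$$\|G\|_*=\inf\sum_{I\subset\{1,\dots,m\}}2^{|I|}\sup|G_I|.$$

The infimum is over decompositions $G=\sum_IG_I$ in which $G_I$ depends only on $(u_i)_{i\in I}$. This is a complete, submultiplicative norm. For vectors we take the maximum over coordinates.

We claim that there is $\lambda\in[1/2,1)$ such that, for every bounded continuous $w$ with spectrum in $\{\delta\sigma_j\le|\omega|\le4A\sigma_j\}$,

$$|E[G\,w(y+V)]|\le Cm^{d+1}\lambda^m\|G\|_*\|w\|. \tag{2.5}$$

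Fix a smooth $\chi$ that equals $1$ near $\{\delta\epsilon\le|\theta|\le4A\epsilon\}$ and is supported in $\{\delta\epsilon/2\le|\theta|\le8A\epsilon\}$. By (2.1) and (2.3), there is a constant $\lambda\in[1/2,1)$ with $|\phi_y(\gamma_i\theta/a_j)|\le\lambda$ on this support.

Averaging $w(y+V)$ over $(u_i)_{i\notin I}$ applies to $w$ the Fourier multiplier

$$\chi(\theta)\prod_{i\notin I}\phi_y(\gamma_i\theta/a_j),\qquad\theta=a_j\omega.$$

By the Leibniz rule, its $\theta$-derivatives of order at most $d+1$ are bounded by $Cm^{d+1}\lambda^{m-|I|}$. The $L^1$ norm of its kernel is unchanged by dilation, and so obeys a bound of the same form. Multiply by $\sup|G_I|$, use $\lambda^{-|I|}\le2^{|I|}$, and sum over $I$. This proves (2.5).

It remains to estimate $\Delta$ and $L$. Since $D(y,\rho_j)\subset\mathcal T$, the Taylor coefficient of index $\beta\ne0$ of $\tilde f(y+\cdot,u)$ is at most $B\rho_j^{1-|\beta|}$. Hence, if $\|Y\|_*\le\rho_j/2$,

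$$\|\tilde f(y+Y,u_i)-\tilde f(y,u_i)\|_*\le2B\rho_j\sum_{\beta\ne0}(\|Y\|_*/\rho_j)^{|\beta|}\le2^{d+2}B\|Y\|_*.$$

The same holds for $\tilde p$. For small $s$, induction gives $\|Y_i\|_*\le Ca_ji\le Cs\rho_j\le\rho_j/2$. It follows that

$$\|\Delta\|_*\le Csa_jm,\qquad\|L\|_*\le e^{Csm}.$$

By (2.2) and (2.5), the modulus of (2.4) is at most

$$Cm^{d+1}\lambda^m\|L\|_*\exp(4dA\sigma_j\|\Delta\|_*)\|v\|\le Cm^{d+1}(\lambda e^{Cs})^m\|v\|.$$

Choose $s$ so that $\lambda e^{Cs}<1$. □

**Proof of Theorem 2.1.** Suppose that $\|v\|=1$. Note that $v\in\mathcal B(4A\sigma_j)$. Start the recursions with $f$ and $\tilde f$ at the same real point of $D(x,\rho_j)$, with the same noise values. By Gronwall's inequality, the paths differ by at most $C\eta_j$ throughout the block. Their densities with respect to $\nu^{\otimes m_j}$ have ratio $\exp(O(m_j\eta_j))$. As $v$ is $C\sigma_j$-Lipschitz, $Q_jv-\tilde Q_jv$ is negligible at these points.

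Let $v_0=S_{\delta\sigma_j,\rho_j}v$. Lemma 2.3 applies to $v_0$, and Lemma 2.4 applies to $v-v_0$. Thus $Q_jv$ is within $\eta_j$ of $W=\tilde Q_jv_0$ at the real points of $D(x,\rho_j)$. Lemma 2.2, with $M=\kappa_0e^{\sigma_j\rho_j/6}$, gives the result. □

## 3. Smoothness of the lock-in probability

**Theorem 3.1.** *Assume (A1)–(A3) and (2.1). Suppose either that the coefficients are analytic and $a(n)t(n)\to0$, or that $a(n)\asymp1/n$. Then every $q_n$ is $C^\infty$ on the interior of $\Lambda$.*

Theorem 2.1 will handle the points near $\Gamma$. For the others we use the argument of [4], which we recall because square-summability is not assumed here. Write $P^{n,x}$ for the law given $X(n)=x$. For $T,\zeta>0$, uniformly in $n$ and $x$,

$$P^{n,x}\Big(\max_{0\le t(k)-t(n)\le T}|X(k)-\Phi_{t(k)-t(n)}(x)|>\zeta\Big)\le Ce^{-c/a(n)}. \tag{3.1}$$

Indeed, $M(i+1)=f(X(i),\xi(i+1))-h(X(i))$ are bounded martingale differences. Gronwall's inequality bounds the deviation by a constant times

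$$\sum_i a(i)^2+\max_k\Big|\sum_{n\le i<k}a(i)M(i+1)\Big|,$$

with indices in the time window. The first sum is at most $Ca(n)$, by (2.1). The maximal Azuma–Hoeffding inequality [13] now gives (3.1).

**Lemma 3.2.** *Let $K$ be a compact subset of the domain of attraction $O'$ of an asymptotically stable equilibrium $x'$.*

*(i) There is a compact $K'\subset O'$ such that $\sup_{x\in K}P^{N_j,x}(X(k)\notin K'\text{ for some }k\ge N_j)$ is negligible.*

*(ii) Almost surely, if $X(k)\in K$ infinitely often, then $X(k)\to x'$.*

**Proof.** Add to $K$ the closed cube of radius $2\zeta$ about $x'$, with $\zeta$ small. The closure of the forward orbit of $K$ is compact in $O'$. Let $K'\subset O'$ be its closed $\zeta'$-neighbourhood, with $0<\zeta'\le\zeta$. Choose $T\ge1$ so that $\Phi_t(K)$ is within $\zeta$ of $x'$ for all $t\ge T$.

Call $n\ge N_0$ *good* if the iterates stay within $\zeta'$ of the orbit of $X(n)$ for a duration $T+1$. Suppose that $X(n)\in K$ and that all times from $n$ on are good. Then the iterates stay in $K'$, and return to the cube at intervals of duration between $T$ and $T+1$. By (3.1), the probability that some $k\ge N_j$ is not good is at most $C\sum_{k\ge N_j}e^{-c/a(k)}$, which is negligible. This proves (i).

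By the Borel–Cantelli lemma, all large times are good. On the event in (ii), the iterates therefore eventually stay within $\zeta$ of the forward orbit of the cube. By stability, this orbit shrinks to $x'$ as $\zeta\to0$ along a sequence. □

For later use, note that (ii) remains true if, instead of (a) or (b), we assume only that $\sum_ke^{-c/a(k)}<\infty$ for all $c>0$.

**Proof of Theorem 3.1.** Take $\epsilon,r,\tau$ from Theorem 2.1. The main step is to show that, for a suitable $\rho$,

$$\sup_\Lambda|q_{N_j}-S_jq_{N_j}|\quad\text{is negligible.} \tag{3.2}$$

Let $\Lambda'=\{x\in\Lambda:\operatorname{dist}(x,\Gamma)\ge r\}$. Choose a compact neighbourhood $\Lambda''$ of $\Lambda'$ contained in the union of the domains of attraction. These domains are open and disjoint, so $\Lambda''$ meets finitely many of them, each in a compact set.

By Lemma 3.2(i), there is a compact neighbourhood $K_1\subset O$ of $x^*$ with the following property. Up to negligible probability, the iterates started at time $N_j$ in $\Lambda''\cap O$ stay in $K_1$, and those started in $\Lambda''\setminus O$ stay outside $O$.

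Let $K_2$ and $K_3$ be the closed $\rho$- and $2\rho$-neighbourhoods of $K_1$. Choose $\rho\le r$ so small that $K_3\subset O$ and the $\rho$-neighbourhood of $\Lambda'$ lies in $\Lambda''$. By (A2) and (3.1), we may also arrange that

$$P^{N_j,y}(X(N_{j+1})\notin\Lambda)\le\eta_j\qquad\text{if }\operatorname{dist}(y,\Lambda)\le\rho. \tag{3.3}$$

For large $J$, put $g_J=S_{\sigma_J/4,\rho_J}\mathbf 1_{K_2}$. Then $S_Jg_J=g_J$ and $\|g_J\|\le\kappa_0$. Lemma 2.2 with $W$ constant gives

$$|g_J-1|\le\eta_J\ \text{ on }K_1,\qquad|g_J|\le\eta_J\ \text{ off }K_3. \tag{3.4}$$

For large $j\le J$, define

$$w_j=P_{N_j,N_J}g_J,\qquad H_j=\sup_\Lambda|w_j-S_jw_j|.$$

Then $H_J=0$. We claim that, with $\eta_j$ independent of $J$,

$$H_j\le(1+\kappa_0)H_{j+1}+\eta_j. \tag{3.5}$$

First let $x\in\Lambda'$. The real cube of radius $\rho_j$ about $x$ lies in $\Lambda''$, and hence in a single domain of attraction. By (3.4) and the choice of $K_1$, the function $w_j$ is within $\eta_j$ of the constant $\mathbf 1_O(x)$ on this cube. Lemma 2.2 shows that $|w_j(x)-S_jw_j(x)|$ is negligible.

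Next let $x\in\Lambda\setminus\Lambda'$, and write

$$w_j=Q_jS_{j+1}w_{j+1}+Q_j(w_{j+1}-S_{j+1}w_{j+1}).$$

Theorem 2.1 applies to the first term. By (3.3), the second has modulus at most $H_{j+1}+\eta_j$ on the cube about $x$, and we apply Lemma 2.2 to it with $W=0$. This proves (3.5).

Consequently $H_j\le\sum_{i\ge j}(1+\kappa_0)^{i-j}\eta_i$, which is negligible uniformly in $J$. By (3.4) and Lemma 3.2(ii), $g_J(X(N_J))$ converges almost surely to the indicator of $\{X(k)\to x^*\}$. Hence $w_j\to q_{N_j}$ boundedly and pointwise on $\mathbb R^d$ as $J\to\infty$. This gives (3.2).

Now fix $n$ and put $G_j=P_{n,N_j}S_jq_{N_j}$. Since $q_n=P_{n,N_j}q_{N_j}$ and $\Lambda$ is invariant, (3.2) shows that $\sup_\Lambda|G_j-q_n|$ is negligible.

Let $[v]_k$ be the supremum of the multilinear norm of the $k$th derivative of $v$. Differentiation under the integral gives

$$[P_{i,i+1}v]_k\le(1+Ca(i))^k[v]_k+C_k\sum_{l<k}[v]_l.$$

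Induction on $k$ then yields

$$\|P_{n,N}v\|_{C^k}\le C_k(N+1)^ke^{C_kt(N)}\|v\|_{C^k}.$$

We have $t(N_j)=O(j)$, and both $N_j$ and $\sigma_j$ are $O(A^j)$. By (2.2), it follows that $\|G_j\|_{C^k}\le C_ke^{C_kj}$.

On any closed cube in $\Lambda$, the interpolation inequality $\|v\|_{C^k}^2\le C\|v\|_{C^0}\|v\|_{C^{2k}}$ now shows that $\|G_{j+1}-G_j\|_{C^k}$ is negligible. Thus $G_j$ converges to $q_n$ in $C^k$ on the cube, for every $k$. □

**Remark.** For nonincreasing stepsizes and $k\le n$, we have $a(n)t(n)\le a(n)t(k)+\sum_{i\ge k}a(i)^2$. So case (a) includes all nonincreasing square-summable stepsizes that satisfy (2.1). It also includes $a(n)\sim(n\log n)^{-1/2}$, which is not square-summable.

## 4. Counterexamples

**Theorem 4.1.** *For each $\alpha\in(0,1)$ there are stepsizes $a(n)\asymp n^{-\alpha}$ for which the following hold, with $d=1$, two noise values, and (A1)–(A3) satisfied.*

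*(i) If $\alpha\le1/2$, there are analytic coefficients for which $q_0$ is not $C^\infty$.*

*(ii) There are $C^\infty$ coefficients for which $q_0$ is not $C^2$.*

Both parts use the same model. Let $\nu$ be uniform on $\{-1,1\}$, and put

$$f(x,u)=\psi(x)+u,\qquad p(x,u)=1+ug(x).$$

Here $\psi$ is smooth, odd and compactly supported. It satisfies $\psi(x)=x$ on $[0,2]$, $\psi\ge1$ on $[1,4]$, $\psi(x)=6-x$ on $[4,8]$, and $\psi'\ge-1$ on $[0,8]$. The function $g$ is smooth and supported in $[-2,2]$, with $|g|<1/2$ everywhere and $0\le g'<1/4$ on $[-1,1]$.

On $\Lambda=[-7,7]$, the field $h=\psi+g$ has stable zeros $\pm6$ and one repelling zero, which constitutes $\Gamma$. Take $x^*=6$. If $a(n)\le1/2$, both update maps are increasing on $\Lambda$, and they preserve $\Lambda$, $(1,7]$ and $[-7,-1)$. Thus (A1)–(A3) hold.

By Lemma 3.2(ii) and the note after it, $q_n$ is the probability of reaching $(1,7]$. To compute it, we may therefore take $\psi(x)=x$ on all of $\mathbb R$, and extend $g$ continuously by constants outside $[-1,1]$. The update maps become

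$$F_n^\pm(x)=(1+a(n))x\pm a(n),$$

with $q_n=0$ on $(-\infty,-1)$ and $q_n=1$ on $(1,\infty)$. Since $g$ is now nondecreasing, the monotone coupling shows that $q_n$ is nondecreasing.

Given positive $c_n$ with sum $1$, put $R_n=\sum_{k\ge n}c_k$ and $a(n)=c_n/R_{n+1}$. Then $1+a(n)=R_n/R_{n+1}$, and

$$R_nX(n)=X(0)+\sum_{k<n}c_k\,\xi(k+1). \tag{4.1}$$

Let $\mu=\alpha/(1-\alpha)$. Split the nonnegative integers into consecutive runs of lengths $\ell_j=\lceil6j^\mu\rceil$, $j\ge1$. On the $j$th run set $c_n=\gamma3^{-j}$, where $\gamma$ normalizes the sum. On this run, $R_{n+1}\asymp\ell_j3^{-j}$ and $n+1\asymp j^{1+\mu}$. Hence

$$a(n)\le3/\ell_{j+1}\le\tfrac12,\qquad a(n)\asymp n^{-\alpha},\qquad\log(1/R_n)\asymp n^{1-\alpha}\quad(n\ge1).$$

Every $c_k$ with $k<n$ is an integer multiple of $c_{n-1}$, so

$$X(n)\in X(0)/R_n+a(n-1)\mathbb Z. \tag{4.2}$$

**Proof of Theorem 4.1(i).** Take $g=0$. By (4.1), $q_0(x)=P(x+Z>0)$, where $Z=\sum_kc_k\xi(k+1)$. If $q_0$ were $C^\infty$, then $Z$ would have a smooth compactly supported density, and its characteristic function would decay faster than every power. At $\omega_j=2\pi3^j/\gamma$, however,

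$$|Ee^{i\omega_jZ}|=\prod_{k\ge1}|\cos(2\pi3^{-k})|^{\ell_{j+k}}\ge\exp\Big(-C\sum_{k\ge1}9^{-k}(j+k)^\mu\Big)\ge e^{-Cj^\mu}.$$

Since $\mu\le1$, this is at least $\omega_j^{-C}$ for large $j$. □

For (ii) we need two facts about the distribution of $X(n)$. Write $P^x=P^{0,x}$, and let $e_n(x)=P^x(|X(n)|\le1)$ be the probability that the outcome is undecided at time $n$. Put

$$D_n(y)=\tfrac12\big(q_{n+1}(F_n^+(y))-q_{n+1}(F_n^-(y))\big).$$

This function is nonnegative and vanishes off $[-1,1]$.

**Lemma 4.2.** *We have $\int e_n\le2R_n$. Moreover, for each large $N$ there are an interval $I'\subset[-1,1]$ of length between $a(N)/2$ and $a(N)$, an interval $I$, and an affine bijection $y:I\to I'$ of slope $1/R_N$, such that*

$$D_N(y(x))\ge a(N)/10,\qquad P^x(X(N)=y(x))\ge c\,a(N)R_N^{5/4}\qquad(x\in I).$$

**Proof.** For $v\ge0$ and $a=a(n)$, a change of variables gives

$$\int P_{n,n+1}v=\frac1{1+a}\int v(y)\left[1-\frac12g\Big(\frac{y+a}{1+a}\Big)+\frac12g\Big(\frac{y-a}{1+a}\Big)\right]dy.$$

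The bracket is at most $1$ and at least $1-\frac a{4(1+a)}\ge(1+a)^{-1/4}$. Therefore

$$R_n^{5/4}\int v\le\int P_{0,n}v\le R_n\int v. \tag{4.3}$$

This proves the first assertion.

Now let $a=a(N)$. The function $q_{N+1}$ increases by at least $a/5$ on some interval $[z,z+a]$. Thus $D_N\ge a/10$ on $I'=(1+a)^{-1}[z,z+a]$, and in particular $I'\subset[-1,1]$. By (4.3), some $\bar x\in[-1,1]$ has $P^{\bar x}(X(N)\in I')\ge aR_N^{5/4}/4$. By (4.2), only $O(1)$ points of $I'$ can be reached from $\bar x$ at time $N$. One of them, $\bar y$, therefore has probability at least $caR_N^{5/4}$.

Put $y(x)=\bar y+(x-\bar x)/R_N$ and $I=y^{-1}(I')$. A sign sequence that leads from $\bar x$ to $\bar y$ leads from $x\in I$ to $y(x)$. The two paths differ at time $n$ by at most $aR_N/R_n$, and

$$\sum_{n<N}\frac{aR_N}{R_n}\le CR_N\sum_{n<N}\frac{a(n)}{R_n}=CR_N\Big(\frac1{R_N}-1\Big)\le C.$$

Since $\log(1\pm g)$ is Lipschitz, the probabilities of the two paths differ by a bounded factor. □

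**Proof of Theorem 4.1(ii).** The set

$$\mathcal G=\{g\in C^\infty[-1,1]:|g|<1/2,\ 0<g'<1/4\}$$

is a nonempty open subset of a Fréchet space, and so is a Baire space. Each member extends to a function $g$ of the kind required above. Write $q^g$ for the corresponding $q_0$, and let $\mathcal G_M$ consist of those $g$ for which $q^g$ has an $M$-Lipschitz derivative. If $q^g$ is $C^2$, then $g\in\mathcal G_M$ for some integer $M$. It therefore suffices to show that each $\mathcal G_M$ is closed in $\mathcal G$ and has empty interior.

Coupling the first $n$ steps gives $|q^g-q^{\tilde g}|\le n\|g-\tilde g\|+e_n$. Hence $g\mapsto q^g$ is continuous into $L^1[-2,2]$. If $g$ is a limit of members of $\mathcal G_M$, the Arzelà–Ascoli theorem shows that $q^g$ agrees almost everywhere with a function having an $M$-Lipschitz derivative. By monotonicity, they agree everywhere. Thus $\mathcal G_M$ is closed.

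Suppose that $g$ is an interior point. Then there is an integer $K\ge1$ such that $g+b\in\mathcal G_M$ for every smooth $b$ with $\|b\|_{C^K}$ small enough. Apply Lemma 4.2 to $g$, with $N$ large. Choose $x_1$ in the left third of $I$ and $x_2$ in its right third so that

$$e_{N^2}(x_i)\le6R_{N^2}/|I|\le R_N^2.$$

By (4.2), at most $CN^4$ points of $[-1,1]$ can be reached from $x_1$ or $x_2$ within $N^2$ steps. Put $w=N^{-6}$. As $|I'|\ge cN^{-\alpha}$, some $y_0$ in the middle third of $I'$ is at distance more than $w$ from all these points. Let

$$b(y)=w^{K+1}\chi\big((y-y_0)/w\big),$$

where $0\le\chi\le1$ is a fixed smooth function, supported in $[-1,1]$ and equal to $1$ near $0$. Since $\|b\|_{C^K}=O(w)$, we have $g+b\in\mathcal G_M$ for large $N$.

Put $\Theta=q^{g+b}-q^g$. Started at $x_i$, the two processes have the same law up to time $N^2$, so $|\Theta(x_i)|\le R_N^2$. The derivative of $\Theta$ is $2M$-Lipschitz and $|I|\le R_N$. Hence

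$$|\Theta|\le(1+M)R_N^2\quad\text{on }[x_1,x_2]. \tag{4.4}$$

For a lower bound, let $\tilde E^x$ denote expectation for $g+b$, with $q_n$ and $D_n$ still defined by $g$. Telescoping gives

$$\tilde E^x[q_n(X(n))]-q^g(x)=\sum_{k<n}\tilde E^x[b(X(k))D_k(X(k))].$$

By the first assertion of Lemma 4.2, applied to $g+b$, the left side tends to $\Theta(x)$ for almost every $x$. All terms on the right are nonnegative, and we keep only $k=N$. Adding $b$ multiplies the probability of a sign sequence of length $N$ by at least $(1-2w)^N\ge1/2$. Lemma 4.2 therefore gives

$$\Theta(x)\ge c\,w^{K+1}a(N)^2R_N^{5/4}$$

for almost every $x$ near $y^{-1}(y_0)$. Since $R_N$ decays faster than every power of $N$, this contradicts (4.4). □

**Remark.** Without a condition such as (2.1), the usual requirements $\sum a(n)=\infty$ and $\sum a(n)^2<\infty$ do not even give absolute continuity. Take $g=0$, runs of length $\ell_j=2^{3^j}$, and $c_n=2^{-j}/\ell_j$ on the $j$th run. There $1/(2\ell_j)\le a(n)\le1/\ell_j$, so both requirements hold. For such stepsizes the conclusion of Lemma 3.2(ii) is [4, Theorem 2.1], so again $q_0(x)=P(x+Z>0)$.

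At $\omega_j=2\pi2^j\ell_j$ we have $\omega_jc_n\in2\pi\mathbb Z$ on the first $j$ runs, while the sum of $(\omega_jc_n)^2$ over the later runs is $O(1/\ell_j)$. Hence $Ee^{i\omega_jZ}\to1$. By the Riemann–Lebesgue lemma, $q_0$ is not absolutely continuous.

## 5. Conclusions

Decreasing stepsizes can make the lock-in probability infinitely differentiable, although the law of every iterate is atomic. For stepsizes of order $n^{-\alpha}$, Theorems 3.1 and 4.1 determine when this is guaranteed, both for analytic and for $C^\infty$ coefficients.

**Remarks.** **(i)** No structure was imposed on $\Gamma$. It may contain degenerate equilibria, cycles or chaotic invariant sets. Analyticity and nondegenerate noise are needed only near $\Gamma$, since the lock-in estimate of [4] takes over elsewhere. The conclusion cannot be improved to analyticity of $q_n$, because in the model of Section 4 this function is nonconstant but equals $1$ on an interval.

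**(ii)** The counterexamples use stepsizes comparable to $n^{-\alpha}$ and chosen to produce the lattice property (4.2). They show that no weaker condition on the exponent suffices in Theorem 3.1. They do not decide whether smoothness can fail for the particular sequence $a(n)=(n+1)^{-\alpha}$.
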